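\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}^+}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\overline{\mathcal{D}}_f}
\newcommand{\e}{\epsilon}
\newcommand{\dotp}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Support-preserving maps between measures\\ and Euler's identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer acts on a distribution of tokens by pushing it forward with an
in-context map, that is, a map which depends on the distribution itself.
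Furuya, de Hoop and Lassas characterized the maps between measures that come
from a continuous in-context map by two properties: they are support
preserving, and the regular part of their derivative is uniformly continuous.
Their proof follows individual tokens through the map, using measures whose
weights have distinct subset sums. We give a short, self-contained proof in
which tokens are not followed. Tested against a locally constant function, the
map is locally homogeneous of degree one in the weights, and its partial
derivatives are point evaluations. Euler's identity for homogeneous functions is
then the push-forward formula. We obtain both implications and the Lipschitz
statement. We also show that one implication of the original statement needs a
correction as the total mass tends to zero, and we give the exact condition
under which it holds there.
\end{abstract}

\section{Introduction}

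The attention layers of a transformer \cite{vaswani} update each token using all
the other tokens. If the context is recorded as a measure $\mu$, a token $x$ is
sent to a point $G(\mu,x)$, and the context becomes $G(\mu,\cdot)_\#\mu$. Furuya,
de Hoop and Lassas \cite[Theorem 1]{FHL} determined which maps $f$ between
measures have this form with a continuous $G$. The purpose of this paper is to
give a simpler proof of their theorem.

\paragraph{Transformers as maps between measures.}
Attention was formulated on probability measures in \cite{vuckovic,sander}, which
allows contexts of all lengths to be treated together. Furuya, de Hoop and
Peyr\'e \cite{FHP} proved that deep transformers approximate every continuous
in-context map on a compact token domain. A representation of $f$ by a
continuous $G$ therefore gives an approximation of $f$ by transformers
\cite[Corollary 1]{FHL}. For maps that may split atoms, approximation on suitable
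families of non-atomic measures is studied in \cite{FNC}.

\paragraph{Representation by push forwards.}
The difficulty in recovering $G$ is that $f(\mu)$ does not record which input
token went to which output token. In \cite{FHL}, this information is encoded in
the weights. Measures whose weights have distinct subset sums are shown to be
dense (Lemma 1 there), support preservation is extended to real weights
(Lemma 2), and the labeled output tokens are shown to be continuous at these
measures (Lemma 4). The output tokens are then identified with derivatives of
$f$ tested against truncated coordinate functions (Appendix C.2). We know of no
other proof of the theorem.

Lavenant and Savar\'e \cite{LS} treat a closely related question without
derivatives. For maps that do not split the atoms of empirical measures, they
obtain a Borel $G$ when $f$ is continuous. When $f$ is Lipschitz and the tokens
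lie in a length space, their $G$ is continuous on the set of pairs with
$x\in\supp\mu$. They also use discrete measures with generic weights to identify
the representative.

\subsection{Our contributions}

We replace the labeling of tokens by Euler's identity,
$h(a)=\sum_i a_i\,\partial_i h(a)$, for a $C^1$ function that is homogeneous of
degree one. The proof works at every discrete measure with rational weights,
equal or not, and with an arbitrary choice of matchings between input and output
tokens. It needs no generic weights, no matchings for irrational weights, no
uniqueness or continuity of the matchings, and no coordinate cutoffs. The whole
argument for discrete measures is Lemma~\ref{lem:euler} below.

Three ingredients are taken from \cite{FHL} and proved again here: the
computation of the derivative when $G$ is given, the flattening of test
functions near a finite set, and the final passage from discrete to general
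measures.

We also determine what happens at small mass. Uniform continuity of the
derivative down to mass zero does not follow from continuity of $G$, contrary to
the statement in \cite{FHL} (Proposition~\ref{prop:zero}). It is equivalent to
uniform continuity of $G$ on the same range of masses (Theorem~\ref{thm:main}).

\subsection{Notation}

Throughout, $\Omega\subset\R^d$ is compact and non-empty. We write $\M(\Omega)$
and $\M(\R^{d'})$ for the non-zero, finite, positive Borel measures, and
$\dotp{\psi}{\mu}=\int\psi\,d\mu$. As in \cite{FHL}, the $1$-Wasserstein distance
is extended by
\[
W_1(s\mu,t\nu)=W_1(\mu,\nu)+|s-t|
\]
for probability measures $\mu,\nu$ and $s,t>0$. Pairs $(\mu,x)$ carry the sum of
$W_1$ and the Euclidean distance. For an interval $I\subset(0,\infty)$, we put
$\M_I(\Omega)=\{\mu\in\M(\Omega):\mu(\Omega)\in I\}$.

Convergence in $W_1$ implies weak convergence. On $\M(\Omega)$ the two are
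equivalent, and the finitely supported measures are dense
\cite[Theorems 6.9 and 6.18]{villani}. By the portmanteau theorem
\cite[Theorem 2.1]{billingsley}, weak convergence $\nu_k\to\nu$ implies
$\limsup\nu_k(F)\le\nu(F)$ for closed $F$ and $\liminf\nu_k(O)\ge\nu(O)$ for open
$O$.

A measure is \emph{rational} if it has finite support and rational weights. The
set
\[
Z=\{(\mu,x):\ \mu\in\M(\Omega)\text{ is rational},\ x\in\supp\mu\}
\]
is dense in $\M(\Omega)\times\Omega$: approximate a measure by a finitely
supported one, add a small atom at $x$, and round the weights.

We fix any $\eta>0$ and use the test functions
\[
\Psi=\{\psi\in C^1_0(\R^{d'}):\ \Lip(\psi)\le\eta\}.
\]
Their integrals determine a finite measure. We call $\psi$ \emph{flat at} a set
$Y$ if it is locally constant on an open neighborhood of $Y$. The following
calculus facts are verified in Appendix~\ref{app:calculus}.

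\begin{lemma}\label{lem:calculus}
\begin{enumerate}
\item[(i)] If $Y\subset\R^{d'}$ is finite, every $\psi\in\Psi$ is a uniform limit
of functions in $\Psi$ that are flat at $Y$.
\item[(ii)] For $y,z\in\R^{d'}$, we have
$\sup_{\psi\in\Psi}|\psi(y)-\psi(z)|=\eta|y-z|$.
\item[(iii)] A continuous function on an open subset of $\R^n$ whose right partial
derivatives exist and are continuous is of class $C^1$.
\end{enumerate}
\end{lemma}

\section{Definitions and basic properties}

The notions in this section were introduced in \cite{FHL}.

\subsection{Support-preserving and in-context maps}

\begin{definition}\label{def:support}
A map $f:\M(\Omega)\to\M(\R^{d'})$ is \emph{support preserving} if, given $c>0$
and $x_1,\dots,x_n\in\Omega$, one can find $y_1,\dots,y_n\in\R^{d'}$, with
$y_i=y_j$ whenever $x_i=x_j$, such that
\[
f\Big(\frac cn\sum_{i=1}^n\delta_{x_i}\Big)=\frac cn\sum_{i=1}^n\delta_{y_i}.
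\]
\end{definition}

By repeating points, every rational measure $\nu$ can be written with equal
weights. Hence, if $f$ is support preserving, there is a map
\begin{equation}\label{eq:T}
T_\nu:\supp\nu\to\R^{d'}\quad\text{with}\quad f(\nu)=(T_\nu)_\#\nu .
\end{equation}
There may be several such maps. We fix one for each rational $\nu$, arbitrarily.

\begin{definition}
The map given by an \emph{in-context map} $G:\M(\Omega)\times\Omega\to\R^{d'}$ is
$f_G(\mu)=G(\mu,\cdot)_\#\mu$.
\end{definition}

Since $\Omega$ is compact, a continuous in-context map satisfies
\begin{equation}\label{eq:uniform}
\sup_{u\in\Omega}|G(\nu,u)-G(\mu,u)|\to0\quad\text{as }\nu\to\mu\text{ in }\M(\Omega).
\end{equation}

\subsection{The regular part of the derivative}

For an interval $I\subset(0,\infty)$, let
$\X_I=\M_I(\Omega)\times\Omega\times\Psi$, with the metric
\[
D_\X\big((\mu,x,\psi),(\mu',x',\psi')\big)
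=W_1(\mu,\mu')+|x-x'|+\|\psi-\psi'\|_{L^\infty}.
\]
The space $\X_{\Omega,\rho,\eta}$ of \cite{FHL} is $\X_{(0,\rho]}$.

\begin{definition}\label{def:D}
Call a sequence $(\mu_k,\psi_k)\in\M(\Omega)\times C^1_0(\R^{d'})$
\emph{admissible} for $(\mu,\psi)$ if $\mu_k\to\mu$ in $W_1$, $\psi_k\to\psi$
uniformly, and $\psi_k$ is flat at $\supp f(\mu_k)$. The \emph{regular part of
the derivative} of $f$ is
\begin{equation}\label{eq:D}
\D(\mu,x,\psi)=\lim_{k\to\infty}\ \lim_{\e\downarrow0}
\frac{\dotp{\psi_k}{f(\mu_k+\e\delta_x)-f(\mu_k)}}{\e},
\end{equation}
provided that the limits exist and give the same value for all admissible
sequences.
\end{definition}

Flatness is the meaning of ``constant in an open neighborhood'' in
\cite[Definition 4]{FHL}; see Appendices C.1 and D there. For a
support-preserving $f$, admissible sequences exist for every $\mu$ and
$\psi\in\Psi$: take rational $\mu_k$ and use Lemma~\ref{lem:calculus}(i). If
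$\psi$ is already flat at $\supp f(\mu)$, the constant sequence is admissible. In
that case $\D(\mu,x,\psi)$, when it exists, is an ordinary right derivative:
\begin{equation}\label{eq:right}
\D(\mu,x,\psi)=\frac{d}{d\e}\Big|_{\e=0+}\dotp{\psi}{f(\mu+\e\delta_x)}.
\end{equation}

\section{Main result}

\begin{theorem}\label{thm:main}
Let $f:\M(\Omega)\to\M(\R^{d'})$ be continuous with respect to $W_1$. The
conditions
\begin{enumerate}
\item[(A1)] $f=f_G$ for an in-context map $G:\M(\Omega)\times\Omega\to\R^{d'}$, and
\item[(A2)] this map $G$ is continuous,
\end{enumerate}
hold if and only if
\begin{enumerate}
\item[(B1)] $f$ is support preserving, and
\item[(B2)] $\D$ exists and is uniformly continuous on $\X_I$ for every compact
interval $I\subset(0,\infty)$.
\end{enumerate}
In this case, $G$ is unique and is determined by
\begin{equation}\label{eq:formula}
\D(\mu,x,\psi)=\psi(G(\mu,x)).
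\end{equation}
Furthermore, let $I\subset(0,\infty)$ be any interval, for instance $(0,\rho]$ or
$(0,\infty)$. Then $G$ is Lipschitz on $\M_I(\Omega)\times\Omega$ if and only if
$\D$ is Lipschitz on $\X_I$. The same equivalence holds for uniform continuity.
\end{theorem}

In \cite{FHL}, condition (B2) is written with the intervals $(0,\rho]$, $\rho>0$.
That hypothesis is stronger than ours, so Theorem~\ref{thm:main} contains the
implication from (B1)--(B2) to (A1)--(A2) as stated there, as well as the
Lipschitz statement.

For the opposite implication on $(0,\rho]$, the proof in \cite{FHL} uses uniform
continuity of $G$, which it deduces from compactness of $\M_{(0,\rho]}(\Omega)$.
This space is not compact, because the mass can tend to zero. By
Theorem~\ref{thm:main}, the conclusion on $(0,\rho]$ holds exactly when $G$ is
uniformly continuous on that range. This is automatic if $G(s\mu,x)=G(\mu,x)$ for
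all $s>0$, as for softmax attention, since the probability measures on $\Omega$
form a compact space. In general it can fail, as we check in
Appendix~\ref{app:zero}.

\begin{proposition}\label{prop:zero}
Let $d'=1$ and $G(\mu,x)=\sin(1/\mu(\Omega))$. Then $G$ and $f=f_G$ are
continuous, but $\D$ is not uniformly continuous on $\X_{(0,\rho]}$ for any
$\rho,\eta>0$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}: (A1)--(A2) imply (B1)--(B2)}
\label{sec:AB}

Condition (B1) holds with $y_i=G(\mu,x_i)$. Let $\psi\in C^1_0(\R^{d'})$ be flat
at the compact set $Y=\supp f(\mu)=G(\mu,\supp\mu)$. There is $r>0$ such that
$\psi$ is constant on each ball $B(y,r)$, $y\in Y$. By \eqref{eq:uniform}, for
small $\e$ we have $\psi(G(\mu+\e\delta_x,u))=\psi(G(\mu,u))$ for all
$u\in\supp\mu$. Therefore
\[
\frac{\dotp{\psi}{f(\mu+\e\delta_x)-f(\mu)}}{\e}
=\psi(G(\mu+\e\delta_x,x))\to\psi(G(\mu,x))\quad\text{as }\e\downarrow0 .
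\]
Thus, for any admissible sequence, the inner limit in \eqref{eq:D} equals
$\psi_k(G(\mu_k,x))$. Letting $k\to\infty$ shows that $\D$ exists and satisfies
\eqref{eq:formula}. By Lemma~\ref{lem:calculus}(ii), this formula determines $G$.

For $p=(\mu,x)$ and $p'=(\mu',x')$, formula \eqref{eq:formula} and
Lemma~\ref{lem:calculus}(ii) give
\begin{align}
|\D(p,\psi)-\D(p',\psi')|&\le\eta\,|G(p)-G(p')|+\|\psi-\psi'\|_{L^\infty},
\label{eq:upper}\\
\sup_{\psi\in\Psi}|\D(p,\psi)-\D(p',\psi)|&=\eta\,|G(p)-G(p')|.
\label{eq:isometry}
\end{align}
On any range of masses, \eqref{eq:upper} transfers Lipschitz or uniform
continuity from $G$ to $\D$, and \eqref{eq:isometry} transfers it back. This
proves the last two assertions of the theorem. If $I$ is compact, then so is
$\M_I(\Omega)\times\Omega$. Hence $G$ is uniformly continuous there, and (B2)
follows. \qed

\subsection{Proof of Theorem \ref{thm:main}: (B1)--(B2) imply (A1)--(A2)}
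\label{sec:BA}

Assume (B1) and (B2). We first treat a single rational measure.

\begin{lemma}\label{lem:euler}
Let $\mu$ be rational, with support $S$. There is a map $g:S\to\R^{d'}$ such that
\[
\D(\mu,x,\psi)=\psi(g(x))\quad\text{and}\quad
\dotp{\psi}{f(\mu)}=\dotp{\psi}{g_\#\mu}
\qquad\text{for all }x\in S,\ \psi\in\Psi .
\]
\end{lemma}

\begin{proof}
We identify a measure $\nu$ with support $S$ with its vector of weights
$(\nu_x)_{x\in S}\in(0,\infty)^S$. The set $Y=\supp f(\mu)$ is finite. Let
$P:\R^{d'}\to Y$ send each point to a nearest point of $Y$. For rational $\nu$,
round the map in \eqref{eq:T} to
\[
R_\nu=P\circ T_\nu:S\to Y .
\]
There are only finitely many maps from $S$ to $Y$. So, for each $x\in S$, some
map $R^x$ equals $R_{\mu+\delta_x/m}$ for infinitely many integers $m\ge1$. We
set $g(x)=R^x(x)$.

By Lemma~\ref{lem:calculus}(i) and the continuity of $\D$ in $\psi$, it suffices
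to prove the two identities when $\psi\in\Psi$ is flat at $Y$. Choose $r>0$ such
that $\psi$ is constant on each ball $B(y,2r)$, $y\in Y$, and let
$U=\{z:\dist(z,Y)\le r\}$. Then $\psi$ is flat at $U$, and $\psi=\psi\circ P$ on
$U$. Consider the continuous function
\[
h(\nu)=\dotp{\psi}{f(\nu)},\qquad \nu\in(0,\infty)^S .
\]

\emph{Step 1: $h$ is $C^1$ near $\mu$.}
The closure of $U^c$ does not meet $Y$, so $f(\nu)(U^c)\to0$ as $\nu\to\mu$.
Hence $f(\nu)(U^c)<\min_{x\in S}\nu_x$ for all $\nu$ in an open neighborhood $N$
of $\mu$. For rational $\nu\in N$, this forces $T_\nu(S)\subset U$. Thus
$f(\nu)(U^c)=0$ and
\begin{equation}\label{eq:linear}
h(\nu)=\dotp{\psi\circ R_\nu}{\nu}\qquad\text{for rational }\nu\in N .
\end{equation}
Since $U^c$ is open and the rational points are dense in $N$, we have
$f(\nu)(U^c)=0$ for every $\nu\in N$. So \eqref{eq:right} applies throughout $N$,
and the right partial derivatives of $h$ are $\D(\nu,x,\psi)$, $x\in S$. They are
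continuous by (B2). By Lemma~\ref{lem:calculus}(iii), $h\in C^1(N)$.

\emph{Step 2: the partial derivatives are point evaluations.}
By \eqref{eq:linear} and the choice of $R^x$,
\[
h(\mu+\e\delta_x)=\dotp{\psi\circ R^x}{\mu}+\e\,\psi(g(x))
\]
along a sequence $\e\downarrow0$. By continuity, the constant term is $h(\mu)$.
Hence $\D(\mu,x,\psi)=\frac{\partial h}{\partial\nu_x}(\mu)=\psi(g(x))$.

\emph{Step 3: Euler's identity.}
By \eqref{eq:linear}, the quotient
$h(t\mu)/t=\dotp{\psi\circ R_{t\mu}}{\mu}$ takes only finitely many values for
rational $t$ near $1$. As $h(t\mu)/t$ is continuous in $t$, it is constant near
$1$. Differentiating $h(t\mu)=t\,h(\mu)$ at $t=1$ gives
\[
\dotp{\psi}{f(\mu)}=h(\mu)
=\sum_{x\in S}\mu_x\frac{\partial h}{\partial\nu_x}(\mu)
=\sum_{x\in S}\mu_x\,\psi(g(x))=\dotp{\psi}{g_\#\mu}.\qedhere
\]
\end{proof}

For $(\mu,x)\in Z$, define $G(\mu,x)=g(x)$, where $g$ is the map that
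Lemma~\ref{lem:euler} assigns to $\mu$. Then \eqref{eq:formula} holds on $Z$, and
so \eqref{eq:isometry} holds for $p,p'\in Z$. By (B2), $G$ is uniformly
continuous on $Z\cap(\M_I(\Omega)\times\Omega)$ for each compact interval $I$.
Every point of $\M(\Omega)\times\Omega$ has a neighborhood of the form
$\M_I(\Omega)\times\Omega$ with $I$ compact, and $Z$ is dense. Thus $G$ extends
to a continuous map $\M(\Omega)\times\Omega\to\R^{d'}$, which gives (A2).

Finally, let $\mu\in\M(\Omega)$ and choose rational measures $\mu_k\to\mu$. For
$\psi\in\Psi$, the continuity of $f$, Lemma~\ref{lem:euler} and
\eqref{eq:uniform} yield
\[
\dotp{\psi}{f(\mu)}=\lim_{k\to\infty}\dotp{\psi\circ G(\mu_k,\cdot)}{\mu_k}
=\dotp{\psi\circ G(\mu,\cdot)}{\mu}.
\]
Hence $f=f_G$. This is (A1), and Theorem~\ref{thm:main} is proved. \qed

\begin{remark}
Suppose that (B1) holds, and that $\D$ is known to exist and to be uniformly
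continuous only on one space $\X_{(0,\rho]}$. The same proof, applied to the
rational measures of mass less than $\rho$, gives a uniformly continuous $G$ on
$\M_{(0,\rho]}(\Omega)\times\Omega$ with $f=f_G$ on $\M_{(0,\rho]}(\Omega)$. By
\eqref{eq:isometry}, this $G$ is Lipschitz if $\D$ is.
\end{remark}

\section{Conclusion and Discussion}

The proof separates the roles of the two hypotheses. Support preservation makes
$h$ locally homogeneous and makes its partial derivatives point evaluations.
Continuity of $\D$ makes $h$ differentiable, so that these derivatives can be
summed by Euler's identity.

A two-point example shows what fails without differentiability. On
$\Omega=\{0,1\}$, the map
\[
f(a\delta_0+b\delta_1)=\max(a,b)\,\delta_0+\min(a,b)\,\delta_1
\]
is continuous and support preserving. If $\psi$ equals $c\neq0$ near $0$ and
vanishes near $1$, then $h(a,b)=c\max(a,b)$. At $a=b$, both right partial
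derivatives equal $c$, and their weighted sum is $2h(a,b)$ instead of $h(a,b)$.

The argument also compares the Lipschitz constants. By \eqref{eq:upper} and
\eqref{eq:isometry}, on any range of masses,
\[
\eta\Lip(G)\le\Lip(\D)\le\max\{1,\eta\Lip(G)\}.
\]

\appendix

\section{Proof of Lemma \ref{lem:calculus}}\label{app:calculus}

(i) Let $\chi_k:\R\to[0,1]$ be continuous, equal to $0$ within distance $1/k$ of
$\psi(Y)$, and equal to $1$ at distance at least $2/k$ from it. Put
$\theta_k(t)=\int_0^t\chi_k(s)\,ds$. This function is $C^1$ and $1$-Lipschitz,
vanishes at $0$, and satisfies $|\theta_k(t)-t|\le4|Y|/k$. Hence
$\theta_k\circ\psi$ belongs to $\Psi$, is flat at $Y$, and converges uniformly to
$\psi$.

(ii) The supremum is at most $\eta|y-z|$ by the Lipschitz bound. Mollifications
of $w\mapsto\eta\max\{0,|y-z|-|w-y|\}$ belong to $\Psi$ and approach this value.

(iii) Continuous two-sided partial derivatives imply $C^1$ regularity, so it is
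enough to treat one variable. After subtracting a primitive of the right
derivative, we have a continuous function $u$ on an interval with right
derivative zero. For $\e>0$, the function $u(t)+\e t$ can attain its maximum over
a subinterval $[a,b]$ only at $b$. Letting $\e\downarrow0$ gives $u(a)\le u(b)$.
The same applies to $-u$, so $u$ is constant. \qed

\section{A counterexample at vanishing mass}\label{app:zero}

\begin{proof}[Proof of Proposition \ref{prop:zero}]
The total mass is continuous and positive on $\M(\Omega)$. Thus $G$ and
$f(\mu)=\mu(\Omega)\,\delta_{\sin(1/\mu(\Omega))}$ are continuous. Fix
$x\in\Omega$ and put $\mu_k=(k\pi+\pi/2)^{-1}\delta_x$. For large $k$, these
measures have mass at most $\rho$. We have $W_1(\mu_k,\mu_{k+1})\to0$, whereas
$G(\mu_k,x)=(-1)^k$. Choose $\psi\in\Psi$ with $\psi(1)\ne\psi(-1)$. By
\eqref{eq:formula},
\[
|\D(\mu_k,x,\psi)-\D(\mu_{k+1},x,\psi)|=|\psi(1)-\psi(-1)|>0
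\]
for every $k$, so $\D$ is not uniformly continuous on $\X_{(0,\rho]}$.
\end{proof}

\end{document}
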